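# Identifiability of logistic regression with two unknown error variances: mixed Berkson–classical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic regression whose regressor is subject to both a Gaussian Berkson error and a Gaussian classical error. Both error variances are unknown, the distribution of the latent regressor is arbitrary, and no auxiliary data are available.

Suppose that the Berkson variance is positive and that the latent distribution has at least four support points. We prove that the coefficients, both variances and the latent distribution are identifiable if and only if that distribution is not normal. When the Berkson variance may vanish, exactly two more families of exceptions appear, and we describe both. In one of them, a purely classical error cannot be distinguished from a purely Berkson error. The sufficient condition is extended to multiple regression.

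The proofs rest on the complete solution of an integral equation for the smoothed logistic function.

**Keywords:** logistic regression, errors in variables, mixture of Berkson and classical errors, identifiability, Phragmén–Lindelöf principle

**MSC:** 62J12, 62E10, 30D15

## 1 Introduction

**Statistical model.** Each observation is generated from a latent variable $\xi$ with distribution $\mu$. The observed regressor, the true regressor and the binary response satisfy
$$X^{\rm obs}=\xi+V,\qquad X=\xi+U,\qquad \mathsf P(Y=1\mid \xi,U,V)=\frac{e^{\beta_0+\beta_1X}}{1+e^{\beta_0+\beta_1X}}.$$
Here $V\sim N(0,\sigma^2)$ is the classical error, $U\sim N(0,\tau^2)$ is the Berkson error, and $\xi,U,V$ are independent. For $\sigma^2=0$ this is the structural Berkson model, and for $\tau^2=0$ it is the classical model.

The data are independent copies of $(X^{\rm obs},Y)$. The unknown parameter is $\theta=(\beta_0,\beta_1,\sigma^2,\tau^2,\mu)$. Two parameters are *equivalent* if they give the same distribution of $(X^{\rm obs},Y)$. A parameter is *identifiable* if no other parameter of the model is equivalent to it.

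Throughout, $\beta_1\ne0$ and $\mu$ is not degenerate. This says exactly that $Y$ and $X^{\rm obs}$ are dependent, so it passes to every equivalent parameter. Nothing else is assumed about $\mu$.

**Overview.** The mixed model is used in radiation epidemiology, where dose estimates contain errors of both types; see Reeves et al. [8], Mallick et al. [6] and the monograph [3]. The error variances, or the share of the Berkson part, are usually supplied from outside the study. We ask whether the data themselves determine them.

For linear regression with normal errors, Reiersøl [9] proved that the slope is identifiable exactly when the true regressor is not normal. Schennach and Hu [10] treated nonlinear regression with classical error. They need an additive, independent error in the response, which rules out binary data.

For binary regression, the two error types have been treated separately. Burr [2] introduced the Berkson model. Küchenhoff [4] proved identifiability of the classical logistic model with a normal regressor. Shklyar [11] proved that the Berkson logistic model with unknown $\tau^2$ is identifiable once the regressor has four support points. That paper is our starting point.

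Theorem 5 lists all equivalent pairs of parameters with different $\sigma^2$. Together with [11], it gives the analogue of Reiersøl's theorem for the mixed logistic model (Theorem 6). Theorem 9 concerns several regressors. We obtain a consistent estimator but do not study rates of convergence.

The problem reduces to an integral equation, whose solutions are listed in Theorem 2. A related equation, which characterizes normal priors by linearity of the posterior median, was solved by Barnes et al. [1]. Theirs is a convolution equation. Ours is not, and we solve it in the appendices by following the growth of a solution along lines parallel to a diagonal of the complex plane.

## 2 An integral equation for the smoothed logistic function

Let $\varphi_s$ be the density of $N(0,s)$. Put $K_0(x)=1/(1+e^x)$ and $K_s=K_0*\varphi_s$ for $s>0$. In the notation of [11], $K_s(x)=1-L_0(x,s)$. Then
$$\mathsf P(Y=0\mid\xi)=K_s(\beta_0+\beta_1\xi),\qquad s=\beta_1^2\tau^2 .$$
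The function $K_s$ is strictly decreasing. Since $|K_0(x)-e^{-x}|\le e^{-2x}$, we have for all real $x$
$$K_s(-x)=1-K_s(x),\qquad K_s(x)=e^{-x+s/2}+O(e^{-2x}).\tag{1}$$

Fix $h>0$ and $s,t\ge0$. For a measure $\nu$ on $\mathbb R$, write
$$M(\zeta)=\int e^{z\zeta/h}\,\nu(dz),\qquad M_0(\zeta)=\int K_s(z)\,e^{z\zeta/h}\,\nu(dz).$$
A nonzero nonnegative measure $\nu$ is called a *solution* if $M$ is finite on $\mathbb R$ and
$$M_0(\zeta)=K_t(\zeta)\,M(\zeta),\qquad \zeta\in\mathbb R.\tag{2}$$
By (1), the image of a solution under $z\mapsto-z$ is again a solution.

**Lemma 1.** *Put $\lambda=(t-s-h)/(2h)$. Every solution satisfies*
$$M(\zeta)\asymp\exp\bigl(\zeta^2/(2h)-\lambda|\zeta|\bigr),\qquad\zeta\in\mathbb R.$$

*Proof.* By reflection, it suffices to consider $\zeta\to+\infty$. Choose $D$ such that $K_t(\zeta)\le\frac12K_s(\zeta-D)$ for large $\zeta$. By (2) and Markov's inequality, the probability measure $e^{z\zeta/h}\nu(dz)/M(\zeta)$ gives mass at most $\frac12$ to $(-\infty,\zeta-D]$. Hence $M(\zeta+h)\ge\frac12e^{\zeta-D}M(\zeta)$. Now (1) and (2) give
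$$K_t(\zeta)M(\zeta)=e^{s/2}M(\zeta-h)+O(M(\zeta-2h))=e^{s/2}M(\zeta-h)\bigl(1+O(e^{-\zeta})\bigr).$$
Thus $M(\zeta)/M(\zeta-h)=e^{\zeta+(s-t)/2}(1+O(e^{-\zeta}))$. The function
$$\gamma(\zeta)=\exp\bigl(\zeta^2/(2h)-\lambda\zeta\bigr)\quad\text{satisfies}\quad \gamma(\zeta)/\gamma(\zeta-h)=e^{\zeta+(s-t)/2}.\tag{3}$$
The errors are summable along progressions with step $h$, so $M\asymp\gamma$. ∎

**Theorem 2.** *A nonzero nonnegative locally finite measure $\nu$ is a solution if and only if one of the following holds.*

**(a)** *$t=s+h$, and $\nu$ is proportional to $N(0,h)$.*

**(b)** *$s=0$, $t=kh$ for an integer $k\ge2$, and $K_0\nu$ is proportional to the distribution of $(Z_0+\dots+Z_{k-1})/k$. Here the $Z_j$ are independent, with densities proportional to $e^{jv/k}K_0(v)\varphi_t(v)$.*

**(c)** *$t=0$, and $(1-K_s)\nu$ is the image of $K_s\nu$ under $z\mapsto z+h$.*

The proof is in Appendix D. In case (c), the restriction of $\nu$ to $[0,h)$ can be any nonzero finite measure, and it determines $\nu$.

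## 3 Identifiability when $\sigma^2$ is known

We use the following result, restated in our notation.

**Lemma 3** ([11, Lemma 4]). *Let $s,t\ge0$ and $b\neq0$. If $K_s(a+bx)=K_t(a'+b'x)$ for four distinct real $x$, then $(a,b,s)=(a',b',t)$.*

For two parameters $\theta$ and $\theta'$, put
$$s=\beta_1^2\tau^2,\quad t=\beta_1'^2\tau'^2,\quad A(x)=K_s(\beta_0+\beta_1x),\quad B(x)=K_t(\beta_0'+\beta_1'x).$$
The distribution of $(X^{\rm obs},Y)$ is described by the two measures $\mu*N(0,\sigma^2)$ and $(A\mu)*N(0,\sigma^2)$. Suppose that $\delta=\sigma^2-\sigma'^2\ge0$. A normal characteristic function has no zeros, so $\theta$ and $\theta'$ are equivalent if and only if
$$\mu'=\mu*N(0,\delta),\qquad B\mu'=(A\mu)*N(0,\delta).\tag{4}$$
The case $\delta=0$ is essentially Theorem 6 of [11].

**Theorem 4.** *If $\theta$ and $\theta'$ are equivalent, $\sigma^2=\sigma'^2$, and $\mu$ has at least four support points, then $\theta=\theta'$.*

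*Proof.* By (4), $\mu=\mu'$ and $A=B$ on the support of $\mu$. Apply Lemma 3. ∎

## 4 Identifiability when both variances are unknown

**Theorem 5.** *Let $\delta=\sigma^2-\sigma'^2>0$, $h=\beta_1\beta_1'\delta$ and $x_0=-\beta_0'/\beta_1'$. Let $\nu$ be the image of $\varphi_\delta(x-x_0)\mu(dx)$ under $x\mapsto\beta_0+\beta_1x$. Then $\theta$ and $\theta'$ are equivalent if and only if $\mu'=\mu*N(0,\delta)$, $h>0$, and $(s,t,h,\nu)$ satisfies (a), (b) or (c) of Theorem 2.*

*Proof.* Given the first equality in (4), the second one means that
$$\int A(x)\varphi_\delta(w-x)\,\mu(dx)=B(w)\int\varphi_\delta(w-x)\,\mu(dx),\qquad w\in\mathbb R.$$
Put $z=\beta_0+\beta_1x$ and $\zeta=\beta_0'+\beta_1'w$. Then
$$\varphi_\delta(w-x)=\varphi_\delta(x-x_0)\,e^{z\zeta/h}\,e^{R(w)}\tag{5}$$
for a quadratic polynomial $R$, so the equality becomes (2).

The derivative of $M_0/M$ is $1/h$ times the covariance of $K_s(z)$ and $z$ under a nondegenerate distribution. This covariance is negative, and $K_t$ decreases, so (2) forces $h>0$. Now apply Theorem 2. ∎

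Every solution gives rise to equivalent parameters. Choose any coefficients with $0<\beta_1'/\beta_1<1$, put $\delta=h/(\beta_1\beta_1')$, and recover $\mu$ from $\nu$. This multiplies $\nu$ by $\exp\bigl(\beta_1'z^2/(2h\beta_1)+O(|z|)\bigr)$. By Lemma 1, $\nu([z,z+1])\le\exp(-z^2/(2h)+O(|z|))$. Hence the resulting measure is finite and can be normalized.

**Example.** Let $\rho$ be the distribution with density $1/(2\pi\cosh(x/2))$, and let $\beta_0=0$, $\beta_1=1$. For every $\delta>0$, the following two models are equivalent:

- the classical model with $\sigma^2=\delta$, $\tau^2=0$ and $\mu=\rho*N(0,\delta)$;
- the Berkson model with $\sigma^2=0$, $\tau^2=2\delta$ and $\mu=\rho*N(0,2\delta)$.

This is case (b) with $k=2$ and $h=\delta$. Indeed, formula (10) below gives $M(\zeta)\propto e^{\zeta^2/(2h)}(\rho*\varphi_{2h})(\zeta)$. Hence $\nu$ has density proportional to $\varphi_h\cdot(\rho*\varphi_h)$.

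**Theorem 6.** *Consider the model with $\sigma^2\ge0$ and $\tau^2>0$, both unknown. Let $\mu$ have at least four support points. Then $\theta$ is identifiable if and only if $\mu$ is not normal.*

*Proof.* Let $\theta'\ne\theta$ be equivalent to $\theta$. By Theorem 4, $\sigma^2\ne\sigma'^2$. Apply Theorem 5, exchanging the two parameters if necessary. Since $s,t>0$, only case (a) is possible. In that case both latent distributions are normal.

The converse is the usual regression calibration [3]. Let $\mu=N(m,v)$. For small $\delta>0$, put $r=1-\delta/v$ and
$$\mu'=N(m,v-\delta),\quad\sigma'^2=\sigma^2+\delta,\quad\beta_1'=\beta_1/r,\quad\beta_0'=\beta_0+(\beta_1-\beta_1')m,\quad\tau'^2=r^2\tau^2-r\delta>0.$$
Write $\xi$ as the sum of $\xi'\sim\mu'$ and an independent $N(0,\delta)$ variable. Given $\xi$, the variable $\xi'$ has distribution $N(m+r(\xi-m),r\delta)$. Hence $\theta'$ is equivalent to $\theta$. ∎

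**Corollary 7.** *Consider the model with $\sigma^2\ge0$ and $\tau^2\ge0$, and let $\mu$ have at least four support points. Then $\theta$ is identifiable if $\mu$ is concentrated on a half-line, or if $\mathsf E e^{\varepsilon|\xi|}=\infty$ for all $\varepsilon>0$.*

*Proof.* Take an equivalent pair as in Theorem 5. By Lemma 1, the support of $\nu$ is unbounded on both sides, and so are the supports of $\mu$ and $\mu'$.

By (5), the density of $\mu'$ is $e^{R(w)}M(\zeta)$. On each half-line it is comparable to the exponential of a polynomial of degree at most two. Being integrable, it decays at least exponentially. So $\mu'$, and hence $\mu$, has an exponential moment.

Thus neither member of the pair satisfies the assumptions. It remains to apply Theorem 4. ∎

The same formula recovers the result of [4]. If $\mu$ or $\mu'$ is normal, then $\ln M$ is a polynomial, so $\lambda=0$. But $\tau^2=\tau'^2=0$ gives $\lambda=-1/2$.

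**Corollary 8.** *In each of the two models above, there is an estimator of $\theta$ that is strongly consistent at every identifiable parameter. Convergence of $\mu$ is understood in the weak sense.*

*Proof.* Put $|\theta|=|\beta_0|+|\beta_1|+\sigma^2+\tau^2$, adding $\tau^{-2}$ in the model with $\tau^2>0$. Fix a dense sequence of parameters. For sample size $n$, consider its terms whose distribution of $(X^{\rm obs},Y)$ is at Lévy distance less than $n^{-1/3}$ from the empirical distribution. Let $\hat\theta_n$ be the first of these whose $|\theta|$ is within 1 of their infimum. If there are none, take any fixed value.

Almost surely, for large $n$, the true parameter satisfies this distance bound, and by continuity so do nearby terms of the sequence. Hence $|\hat\theta_n|$ is bounded, and then $(\hat\mu_n)$ is tight. Every limit point is equivalent to the true parameter, so it equals that parameter. ∎

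## 5 Identifiability in multiple regression

Now let $\xi\in\mathbb R^m$, and let the linear predictor be $\beta_0+\beta^\top X$. Let $V\sim N(0,\sigma^2\Sigma)$, where $\Sigma$ is known and positive semidefinite. A singular $\Sigma$ allows for regressors observed without error. Let $U\sim N(0,\Omega)$ with unknown $\Omega$. This matrix enters only through $s=\beta^\top\Omega\beta$, and we consider the model with $s>0$.

**Theorem 9.** *Suppose that:*

1. *$\Sigma\beta\ne0$;*
2. *the support of $\mu$ contains four collinear points with distinct values of $\beta^\top x$;*
3. *no combination $a^\top\xi$ with $a\neq0$ is normal or degenerate.*

*Then $(\beta_0,\beta,\sigma^2,s,\mu)$ is identifiable.*

*Proof.* Take two equivalent parameters, one of which satisfies the assumptions. Label them so that $\delta=\sigma^2-\sigma'^2\ge0$. Then (4) holds with $N(0,\Delta)$, $\Delta=\delta\Sigma$, in place of $N(0,\delta)$.

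*Case 1. $\Delta\beta'=0$.* If $\theta'$ satisfies the assumptions, then $\delta=0$ and we may exchange the labels. So let $\theta$ satisfy them.

The function $B$ is invariant under translations in the range of $\Delta$. Hence $B\mu'=(B\mu)*N(0,\Delta)$, and (4) gives $A=B$ on the support of $\mu$. Lemma 3 yields $s=t$. The two linear predictors therefore agree on the support, which lies in no hyperplane. So the coefficients coincide. Then $\delta\Sigma\beta=0$ gives $\delta=0$, and $\mu=\mu'$.

*Case 2. $\Delta\beta'\ne0$.* Let $\Pi$ be the orthogonal projector onto $(\beta')^\perp$. The matrix $\Gamma=\Delta+\Pi$ is positive definite. Put $W=\xi+G$ with an independent $G\sim N(0,\Gamma)$. Convolving (4) with $N(0,\Pi)$ gives
$$\mathsf E[A(\xi)\mid W=w]=B(w),\qquad w\in\mathbb R^m.$$
Since $B$ is not constant, $\beta^\top\xi$ is not degenerate.

Replacing $w$ by $w+r\Gamma\beta$ tilts the conditional distribution of $\xi$ by $e^{r\beta^\top x}$. The left side is thus strictly decreasing in $r$, so $h=\beta'^\top\Gamma\beta>0$.

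Write $w=w_0+\zeta\Gamma\beta/h$, where $\zeta=\beta_0'+\beta'^\top w$. The conditional distribution of $\beta_0+\beta^\top\xi$ given $W=w_0$ solves (2). By Theorem 2 it is $N(0,h)$. Given $W=w$, the distribution is therefore $N(\zeta,h)$. It follows that
$$\beta_0-\beta_0'+(\beta-\beta')^\top\xi-\beta'^\top G$$
is normal and independent of $W$.

Dividing characteristic functions, we see that $(\beta-\beta')^\top\xi$ is normal or degenerate under $\mu$, and hence also under $\mu'$. Assumption 3 gives $\beta=\beta'$. But then $\beta^\top G$ is independent of $W$, although
$$\mathsf E\bigl[\beta^\top G\,e^{iu\beta^\top W}\bigr]=iuh\,\mathsf Ee^{iu\beta^\top W}\ne0$$
for small $u\neq0$. So Case 2 cannot occur. ∎

## Appendix A. The function $K_s$ in the complex plane

From now on, $x$, $y$ and $r$ denote the real part, imaginary part and modulus of the complex variable at hand. Positive constants $C$ may change from line to line.

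For $s>0$, the function $K_s$ is entire and $K_s(\bar z)=\overline{K_s(z)}$. Since $|\varphi_s(z)|=e^{y^2/(2s)}\varphi_s(x)$, relations (1) hold uniformly in every horizontal strip. In particular, $K_s$ has finitely many zeros on each horizontal line.

The residue computation below is classical for Mordell integrals. See Pirjol [7] for their relation to $K_s$.

**Lemma 10.** *Let $s>0$. For $y\ge2\pi$,*
$$K_s(z)=R_s(z)-2\pi i\,\varphi_s(z-\pi i)\bigl(1+O(e^{-2\pi y/(3s)})\bigr),$$
*where $R_s$ is bounded and $R_s(z)=e^{-z+s/2}+O(e^{-2x})$.*

*Proof.* Choose an integer $k\ge1$ with $|y-2\pi k|\le\pi$. In $K_s(z)=\int\varphi_s(z-v)K_0(v)\,dv$, move the contour up by $2\pi k$. The poles $(2j+1)\pi i$ of $K_0$ have residue $-1$, so
$$K_s(z)=K_s(z-2\pi ik)-2\pi i\sum_{j=0}^{k-1}\varphi_s\bigl(z-(2j+1)\pi i\bigr).$$
The first term is $R_s(z)$. For $1\le j<k$ we have $(j+1)\pi\le2y/3$. The ratio of the $j$th summand to the zeroth therefore has modulus $e^{-2\pi j(y-(j+1)\pi)/s}\le e^{-2\pi jy/(3s)}$. ∎

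We record three consequences. First,
$$|K_s(z)|\le C\exp\bigl(\max(0,y^2-x^2)/(2s)\bigr).\tag{6}$$
Second, put $Q_s(z)=(y^2-x^2)/(2s)-C(1+r)$ with a sufficiently large fixed $C$. Then
$$|K_s(z)|\ge e^{Q_s(z)}\quad\text{whenever }Q_s(z)\ge0.\tag{7}$$
Third, put $k_s(z)=K_s(z+\pi i)$. On the ray $z=c+(1+i)y$, $y\to+\infty$, we have $|e^{-z}|\asymp e^{-y}$ and $|\varphi_s(z)|\asymp e^{-cy/s}$. Hence, for real $c\neq s$ and some $\varepsilon>0$ depending on $c$,
$$k_s=m_s\bigl(1+O(e^{-\varepsilon y})\bigr),\qquad m_s(z)=\begin{cases}-e^{-z+s/2},&c>s,\\-2\pi i\,\varphi_s(z),&c<s.\end{cases}\tag{8}$$

## Appendix B. Growth of a solution on the diagonals

Let $\mathcal E$ be the class of entire functions satisfying $|f|\le C_0e^{C_0r^2}$ for some $C_0$. We use the following forms of the Phragmén–Lindelöf principle [5]. If $f\in\mathcal E$ is bounded on the boundary of a half-strip, or of an angle smaller than $\pi/2$, then the same bound holds inside. This remains true for a right angle in which $|f|\le C_\varepsilon e^{\varepsilon r^2}$ for every $\varepsilon>0$.

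For $0\le\eta\le\pi/4$, let $S_\eta$ be the union of the lines through $0$ that make an angle at most $\pi/4-\eta$ with the real axis. The *diagonals* are the lines $y=\pm x$.

**Lemma 11.** *Let $f\in\mathcal E$ with constant $C_0$, and let $a,b\ge0$ and $E\ge C_0$.*

1) *If $|f|\le Ee^{-ar^2+br}$ on a ray from $0$, then on the rays at angle $\psi\le\pi/4$ from it,*
$$|f|\le E\exp(-ar^2\cos2\psi+C_0r^2\sin2\psi+br).$$

2) *If $|f|\le Ee^{-ar^2}$ on $\mathbb R$ and $|f|\le E$ on $S_\eta$, then $|f|\le Ee^{-ar^2\sin2\psi}$ on $S_{\eta+\psi}$ for $0\le\psi\le\pi/4-\eta$.*

*Proof.* For 1), take the ray to be $\mathbb R_+$ and apply the principle to $f(z)\exp(az^2+iC_0z^2-bz)$ in $0\le\arg z\le\pi/4$. For 2), put $\phi=\pi/4-\eta$ and apply it to $f(z)\exp(iae^{-2i\phi}z^2)$ in $0\le\arg z\le\phi$. The other angles are handled by symmetry. ∎

By part 1), Gaussian decay on $\mathbb R$ extends to every horizontal strip. Likewise, an exponential bound on a ray extends to every half-strip parallel to it.

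For $f\in\mathcal E$ with Gaussian decay on $\mathbb R$, define the transform
$$\hat f(\zeta)=\int_{\mathbb R}f(z)e^{z\zeta/h}dz,\qquad\text{so that}\qquad f(z)=\frac1{2\pi ih}\int_{i\mathbb R}\hat f(\zeta)e^{-z\zeta/h}d\zeta .$$
Shifting the first contour shows that $\hat f$ decays faster than any exponential on $i\mathbb R$. So the inversion formula holds for all complex $z$.

Suppose that $f$ has Gaussian decay in $S_\eta$ and $\zeta\in iS_\eta$. We may then rotate the first contour within $S_\eta$ until $z\zeta$ is purely imaginary. This bounds $|\hat f(\zeta)|$ by the integral of $|f|$ over a line in $S_\eta$. The same argument applies to the inversion formula. We call this step *rotation*.

**Lemma 12.** *Let $t>0$, and let $\nu$ be a solution. Then $\nu$ has a density $\nu(z)\in\mathcal E$ with*
$$\nu(x)\le C\exp(-x^2/(2h)+C|x|),\qquad x\in\mathbb R.$$
*Both $\nu$ and $M$ grow at most exponentially on the diagonals. On the ray $\arg\zeta=\pi/4$, the function $M$ does not decay faster than every exponential.*

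*Proof.* 1) The functions $M$ and $M_0$ are entire and bounded in modulus by $M(x)$. By Lemma 1 they belong to $\mathcal E$. Equation (2) holds on $\mathbb C$, so (7) gives, at every point,
$$|M|\le\max(|M|,|M_0|)\cdot\min(1,e^{-Q_t}).\tag{9}$$
In particular, $M$ has Gaussian decay on $i\mathbb R$, and Fourier inversion gives a density in $\mathcal E$. Inversion along $\operatorname{Re}\zeta=x$ gives
$$\nu(x)e^{x^2/h}\le C\int|M(x+iy)|\,dy\le C(1+|x|)M(x).$$
Together with Lemma 1, this proves the bound on $\mathbb R$.

2) Let $E(\eta)$ be the maximum of a large fixed constant and the suprema of $|M|$ and $|M_0|$ over $iS_\eta$. Then $E(\pi/4)<\infty$. Suppose that $E=E(\eta)<\infty$ for some $\eta>0$. The constants below do not depend on $\eta$.

On $iS_\eta$ we have $y^2-x^2\ge\eta r^2$, so (9) gives $|M|\le CE\exp(-\eta r^2/(2t)+Cr)$ there. By Lemma 11, part 1), there is a small fixed $\varepsilon>0$ such that
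$$|M|\le CE\exp(-\eta r^2/(4t)+Cr)\quad\text{on }iS_{(1-2\varepsilon)\eta}.$$
Rotation gives $|\nu|\le Ee^{C/\eta}$ on $S_{(1-2\varepsilon)\eta}$. By Lemma 11, part 2),
$$|\nu|\le Ee^{C/\eta}\exp(-\varepsilon\eta r^2/(4h))\quad\text{on }S_{(1-\varepsilon)\eta}.$$
The function $K_s$ is analytic and bounded on $S_0$, also when $s=0$. Rotation in the integrals for $M$ and $M_0$ therefore yields
$$E((1-\varepsilon)\eta)\le e^{C/\eta}E(\eta).$$

Iterate this from $\eta=\pi/4$ and sum the geometric progression. We obtain $|M|\le e^{C/\eta}$ on $iS_\eta$ and $|\nu|\le e^{C/\eta}$ on $S_\eta$ for all $\eta\in(0,\pi/4]$. Lemma 11, part 1), with $a=b=0$ and $\psi=\eta=1/r$, now bounds both functions by $Ce^{Cr}$ on the diagonals.

3) Suppose that $M$ decays faster than every exponential on $\arg\zeta=\pi/4$. By conjugation, it does so on $\arg\zeta=-\pi/4$. The function $M(\zeta)e^{-\zeta^2/(2h)}$ has an exponential bound on these rays and on $\mathbb R_+$, hence in the whole angle between them. For every $b>0$, its product with $e^{b\zeta}$ is bounded on the sides of this angle, and so also on $\mathbb R_+$. This contradicts Lemma 1. ∎

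## Appendix C. Growth exponents along parallel rays

Let $f\in\mathcal E$ grow at most exponentially on the ray $\arg z=\pi/4$. For real $c$, define the *exponent*
$$e_f(c)=\limsup_{y\to+\infty}\frac1y\ln|f(c+(1+i)y)|<\infty .$$
Multiplication by $e^{az^2+bz}$ with real $a,b$ adds $2ac+b$ to $e_f(c)$. The principle for half-strips therefore shows that $e_f$ is convex. It also shows that upper bounds on two rays hold uniformly between them. Thus $e_f$ is either finite and continuous, or identically $-\infty$.

We write $f\sim g$ *at* $c$ if $e_{f-g}(c)<e_g(c)$. This relation is symmetric and transitive. It implies $e_f(c)=e_g(c)$, and it persists in a neighborhood of $c$. It is preserved by multiplication by $e^{az^2+bz+b_0}$ with real $a$ and complex $b,b_0$.

Let $\mathcal S$ be the linear space of those $f\in\mathcal E$ with Gaussian decay on $\mathbb R$ for which $f$ and $\hat f$ grow at most exponentially on $\arg z=\pi/4$. For $f\in\mathcal S$, put
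$$p_f=-h\,e_f,\qquad q_f=h\,e_{\hat f}.$$

**Lemma 13.** *For $f\in\mathcal S$ and real $c,d$,*
$$d<p_f(c)\iff q_f(d)<c .$$
*Consequently:*

1) *If $q_f$ is finite, then $p_f$ and $q_f$ are mutually inverse increasing homeomorphisms of $\mathbb R$.*

2) *If $g\in\mathcal S$ and $q_g$ is finite, then $f\sim g$ at $c$ if and only if $\hat f\sim\hat g$ at $p_g(c)$.*

*Proof.* For $z=c+(1+i)y$ and $\zeta=d+(1+i)v$, we have
$$\operatorname{Re}(z\zeta)=cd+cv+dy.$$

Let $d<p_f(c)$, and fix such a $\zeta$ with $v\ge0$. The integrand of $\hat f(\zeta)$ decays exponentially on $[c,\infty)$ and on the ray $c+(1+i)\mathbb R_+$. By the principle, it does so between them. We may thus integrate over $(-\infty,c]$ followed by that ray. On $(-\infty,c]$ we have $\operatorname{Re}(z\zeta)\le dz+cv$. So both parts of the integral are $O(e^{cv/h})$, and $q_f(d)\le c$. The hypothesis survives a small decrease of $c$, so the inequality is strict.

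Conversely, let $q_f(d)<c$, and fix $z=c+(1+i)y$ with $y\geq0$. In the same way, deform the contour of the inversion formula into $(-i\infty,-id\,]$ followed by the ray $d+(1+i)v$, $v\ge-d$. On the first part, $\operatorname{Re}(z\zeta)\ge dy$. So both parts are $O(e^{-dy/h})$, and $p_f(c)\ge d$. The hypothesis survives a small increase of $d$, so the inequality is strict.

If $q_f$ is finite, the equivalence excludes $p_f\equiv+\infty$. The open set that it describes has the boundary $\{d=p_f(c)\}=\{c=q_f(d)\}$ and is stable under increasing $c$. This proves 1). For 2), apply the equivalence to $f-g$ with $d=p_g(c)$. ∎

**Lemma 14.** *Let $P\in\mathcal E$ have the finite constant exponent $\kappa$ on $[d,d+h]$, and let $P(\cdot+h)\sim P$ at $d$. Then $P\sim A\,e^{-i\kappa\zeta}$ at $d+h/2$ for a constant $A\ne0$.*

*Proof.* Put $\zeta_y=d+(1+i)y$, $\omega_j=2\pi j/h$, and
$$J_j(y)=\int_{\zeta_y}^{\zeta_y+h}P(w)e^{i\omega_jw}\,dw,\qquad j\in\mathbb Z .$$
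Choose $\varepsilon>0$ so small that $P(\zeta_y+h)-P(\zeta_y)=O(e^{(\kappa-\varepsilon)y})$ and no $\omega_j$ lies in $[\kappa-\varepsilon,\kappa)$. Then $|J_j'(y)|\le Ce^{(\kappa-\varepsilon-\omega_j)y}$ uniformly in $j$.

If $\omega_j>\kappa$, then $J_j(y)\to0$ as $y\to\infty$. If $\omega_j=\kappa$, then $J_j(y)$ has a limit, which we call $hA$. If there is no such $j$, put $A=0$. Integrate $J_j'$ from $+\infty$ in these two cases, and from $0$ when $\omega_j<\kappa-\varepsilon$. This gives
$$\bigl|J_j(y)-hA\mathbf 1_{\{\omega_j=\kappa\}}\bigr|\,e^{\omega_jy}\le e^{(\kappa-\varepsilon)y}\Bigl(|J_j(0)|+\frac{C}{|\kappa-\varepsilon-\omega_j|}\Bigr).$$
The bracket is square summable in $j$. By Parseval's identity, the $L^2$ norm of $P(w)-Ae^{-i\kappa w}$ on $[\zeta_y,\zeta_y+h]$ is $O(e^{(\kappa-\varepsilon)y})$.

Averaging over discs of radius $h/4$ gives the same bound pointwise at $\zeta_y+h/2$. Since $e_P(d+h/2)=\kappa$, we have $A\ne0$. ∎

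## Appendix D. Solution of the key equation

*Proof of Theorem 2.* If (a) holds, the tilted distribution $e^{z\zeta/h}\nu(dz)/M(\zeta)$ is $N(\zeta,h)$, and (2) is immediate. We now find all solutions, in three cases.

### Case 1. $t=0$

Equation (2) reads $M-M_0=e^\zeta M_0$. By uniqueness of Laplace transforms, this is (c). The same exchange of a tilt for a shift underlies the conditional score of Stefanski and Carroll [12].

Under (c), moving by $h$ away from the origin multiplies the measure near $z$ by $O(e^{-|z|})$. So $M$ is automatically finite.

### Case 2. $t>0$ and $s=0$

Here $M=M_0+M_0(\cdot+h)$. Hence (2) is equivalent to $K_tM_0(\cdot+h)=(1-K_t)M_0$.

1) *The ratio $t/h$ is an integer.* For a solution, $M_0=K_tM$ and $M_0(\cdot+h)=(1-K_t)M$. By Lemma 12, $e_M$ is finite. Put $u=(c+\pi)/t$. By (8), the exponents of $K_t$ and $1-K_t$ at $c$ are $-\min(1,u)$ and $\max(0,-u)$, and they are true limits when $u\ne0,1$. By continuity, for all $c$,
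$$e_{M_0}(c+h)-e_{M_0}(c)=\min(1,\max(0,u)).$$

Let $J(c)\ge0$ be the jump of the derivative of the convex function $e_{M_0}$ at $c$. Then $J(c+h)-J(c)$ equals $1/t$ at $c=-\pi$, equals $-1/t$ at $c=t-\pi$, and vanishes elsewhere.

If $t/h$ were not an integer, we would have $J(jh-\pi)\ge1/t$ for every $j\ge1$. The slope of $e_{M_0}$ would then tend to infinity, contrary to the last display. So $t=kh$ for an integer $k\ge1$.

2) *Existence.* Put
$$H(\zeta)=e^{\zeta^2/(2t)}K_t(\zeta)=\int e^{v\zeta/t}K_0(v)\varphi_t(v)\,dv,\qquad M_*(\zeta)=\prod_{j=0}^{k-1}H(\zeta+jh).\tag{10}$$
Since $e^vK_0(v)=1-K_0(v)$,
$$\frac{M_*(\zeta+h)}{M_*(\zeta)}=\frac{H(\zeta+t)}{H(\zeta)}=\frac{1-K_t(\zeta)}{K_t(\zeta)} .$$
Moreover, $M_*$ is proportional to the transform of the distribution of $(Z_0+\dots+Z_{k-1})/k$. So the measure in (b) is a solution. For $k=1$ the same construction gives (a).

3) *Uniqueness.* For any solution, $M_0/M_*$ is meromorphic with period $h$. Since $M_*$ has finitely many zeros on each horizontal line, the ratio has no poles.

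In the strip $0\le x\le h$, the function $M_0$ is bounded. By Lemma 10, $|M_*|\asymp e^{-k\pi|y|/t}=e^{-\pi|y|/h}$ there for large $|y|$. An entire function with period $h$ and growth $O(e^{\pi|y|/h})$ has no nonconstant Fourier terms. Hence $M_0/M_*$ is constant.

### Case 3. $t>0$ and $s>0$

Let $\nu$ be a solution. Put $f(z)=\nu(z+\pi i)e^{\pi iz/h}$ and $f_0=k_sf$. A contour shift gives
$$\hat f(\zeta)=e^{-\pi i(\zeta+\pi i)/h}M(\zeta+\pi i),\qquad \hat f_0=k_t\hat f .$$
By Lemma 12 and (6), both $f$ and $f_0$ belong to $\mathcal S$, and $q_f$ is finite. Write $p,q$ for $p_f,q_f$, and $p_0,q_0$ for $p_{f_0},q_{f_0}$. By (8) and continuity,
$$p_0(c)=p(c)+h\min(1,c/s),\qquad q_0(d)=q(d)-h\min(1,d/t).$$

We call $g(z)=\exp(-az^2/(2h)+bz+b_0)$, with $a>0$ and $b,b_0\in\mathbb C$, a *Gaussian*. It belongs to $\mathcal S$, the function $p_g$ is affine with slope $a$, and
$$\hat g(\zeta)=\sqrt{2\pi h/a}\,\exp\bigl(b_0+(\zeta+hb)^2/(2ha)\bigr).\tag{11}$$
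Call $c$ *good* if $f\sim g$ at $c$ for some Gaussian $g$.

1) *The function $p$ is linear to the right of $0$.* Put $T=q_0\circ p$. For $d=p(c)$, Lemma 13 gives $q(d)=c$ and $p_0(Tc)=d$. Therefore
$$c-Tc=h\min(1,d/t),\qquad d-p(Tc)=h\min(1,Tc/s).\tag{12}$$
The left sides have the same sign, because $p$ is strictly increasing. Hence $d$ and $Tc$ have the same sign. Taking $d=0$ gives $c=Tc=0$, so $p(0)=0$. For $c>0$ we get $0<Tc<c$. Since $T$ is continuous, $T^jc\to0$.

Put $c_*=\min(s,q(t))>0$. For $0<c<c_*$, equations (12) say that
$$\begin{pmatrix}Tc\\p(Tc)\end{pmatrix}=\begin{pmatrix}1&-h/t\\-h/s&1+h^2/(st)\end{pmatrix}\begin{pmatrix}c\\p(c)\end{pmatrix}.$$
The matrix has determinant $1$ and trace greater than $2$. The iterates of $(c,p(c))$ tend to zero, so this vector lies on the contracting eigenline. Thus $p(c)=\alpha c$ on $(0,c_*)$ for some $\alpha>0$.

2) *All large $c$ are good.* For large $c$, (12) gives $p(c-h)=p(c)-h$. The function $p(c)-c$ is thus concave and periodic on a half-line, so it is constant there. Hence $q(d)-d$ is constant for large $d$.

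For large $c$, (8) gives $f_0\sim-e^{-z+s/2}f$ at $c$. Pass to transforms by Lemma 13, and then apply (8) to $k_t$. At all large $d$ we obtain
$$-e^{s/2}\hat f(\zeta-h)\sim\hat f_0(\zeta)\sim-e^{-\zeta+t/2}\hat f(\zeta).$$
Put $P=\hat f/\gamma$, with $\gamma$ from (3). Then $P(\cdot-h)\sim P$ at all large $d$, and $e_P(d)=(q(d)-d)/h+\lambda$ is a constant $\kappa$ there.

By Lemma 14, $\hat f\sim A\gamma(\zeta)e^{-i\kappa\zeta}$ at each large $d$, with $A\neq0$. By (11), the right side is the transform of a Gaussian. Lemma 13 completes the step.

3) *If $c$ is good, $p(c)\ne t$ and $Tc\ne s$, then $Tc$ is good.* Let $f\sim g$ at $c$, and put $d=p(c)$. Then $\hat f\sim\hat g$ at $d$, and so $\hat f_0\sim m_t\hat g$ at $d$.

The function $m_t\hat g$ has the form $\exp(a'\zeta^2/(2h)+b'\zeta+b_0')$ with real $a'$. The number $a'$ is the slope of $q_0$ near $d$, so it is positive. Hence $m_t\hat g=\hat g_0$ for a Gaussian $g_0$.

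By Lemma 13, $f_0\sim g_0$ at $q_0(d)=Tc$. Therefore $f\sim g_0/m_s$ at $Tc$. The coefficient $a$ of $g_0/m_s$ is the slope of $p$ near $Tc$, so it is positive. Thus $g_0/m_s$ is a Gaussian.

4) *One Gaussian serves the whole interval $(0,c_*)$.* Since $T$ is injective, only countably many $c$ have an orbit that meets $\{s,q(t)\}$. Start from a large $c$ outside this set. By steps 1)–3), some point of $(0,c_*)$ is good. Let $g$ be its Gaussian.

The functions $p_g$ and $p$ agree near that point, and both are affine on $(0,c_*)$. So they agree on the interval, and $a=\alpha$. The function $e_{f-g}-e_g$ is then convex and nonpositive on the interval, and negative at one point. It is therefore negative throughout. Thus $f\sim g$ at every $c\in(0,c_*)$.

5) *We have $t=s+h$ and $g\propto\varphi_h$.* Take $c\in(0,c_*)$ and $d=p(c)$. Use $f\sim g$ both at $Tc$ and at $c$. By (8) and Lemma 13,
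$$-2\pi i\,\widehat{\varphi_sg}\sim\hat f_0\sim-2\pi i\,\varphi_t\hat g\quad\text{at }d .$$
The ratio of the outer terms is the exponential of a polynomial, and it tends to $1$ along a ray. So it equals $1$ identically. With $\alpha_1=\alpha+h/s$, formula (11) turns this into
$$\frac1{\sqrt{s\alpha_1}}\exp\frac{(\zeta+hb)^2}{2h\alpha_1}=\frac1{\sqrt{t\alpha}}\exp\Bigl(\frac{(\zeta+hb)^2}{2h\alpha}-\frac{\zeta^2}{2t}\Bigr).$$
The linear terms give $b=0$. The quadratic terms give $t=s\alpha\alpha_1$, and the constant factors give $s\alpha_1=t\alpha$. Hence $\alpha=1$ and $t=s+h$.

6) *The measure $\nu$ is normal.* Put $n(z)=\nu(z)e^{z^2/(2h)}$. By step 5), $n(z+\pi i)$ is a constant multiple of $f(z)/g(z)$. So $n$ is bounded on a ray with direction $1+i$. By conjugation, and by the same argument for the reflected solution, $n$ is bounded on four rays with directions $\pm1\pm i$.

It remains to control the growth between these rays. For $\kappa>0$, consider the estimate
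$$|n(z)|\le C\exp\bigl(Cr+\kappa y^2/(2h)\bigr).\tag{13}$$
By Lemma 12, $n\in\mathcal E$ grows at most exponentially on $\mathbb R$ and on the diagonals. It is therefore enough to check (13) on $i\mathbb R$. Indeed, we can then apply the principle, with a suitable exponential factor, to $n$ in the four angles of opening $\pi/4$ adjacent to $\mathbb R$, and to $n(z)e^{\kappa z^2/(2h)}$ in the other four. In particular, (13) holds for some $\kappa$.

Put $N=\varphi_h*n$. Equation (2) reads $K_tN=\varphi_h*(K_sn)$. By (6), $K_sn$ satisfies (13) with $\kappa_1=\kappa+h/s$. Evaluate the convolution at $iy$ by integrating along the line $\operatorname{Im}z=y/(1+\kappa_1)$. Then divide by $K_t(iy)$, using (7). With $w=t/s=1+h/s$, this gives
$$|N(iy)|\le C\exp\bigl(C|y|+\kappa_2y^2/(2h)\bigr),\qquad \kappa_2=\frac{\kappa_1}{1+\kappa_1}-\frac ht=\frac{\kappa}{w(w+\kappa)}<1 .$$
The inversion formula gives $n(iy)=\int N(iv)\varphi_h(v-y)\,dv$. Hence (13) holds with $\kappa_2/(1-\kappa_2)\le\kappa/w^2$ in place of $\kappa$.

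Since $w>1$, iteration proves (13) for every $\kappa>0$. The principle now applies in the four right angles formed by the lines containing the rays above. These angles cover the plane outside a bounded set. So $n$ is bounded, and hence constant. This is (a), and Theorem 2 is proved. ∎
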